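# Adaptive Identification Under Saturated Observations and Arbitrary Excitation: An Exact Law of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the parameter of a stochastic feedback system can be identified recursively from saturated output observations. Zhang and Guo bounded the squared error by $O(\log\lambda_{\max}/\lambda_{\min})$, where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of the Gram matrix of the regressors. We propose a two-step recursion of fixed dimension and prove three results. (i) Under their assumptions, and for every parameter, $\log\lambda_{\max}$ can be replaced by $\log(\lambda_{\max}/\lambda_{\min})+\log\log\lambda_{\min}$. (ii) If the noise has a known smooth density and the feedback uses only observed data, then $\lambda_{\max}$ disappears for Lebesgue-almost every parameter. The estimate is consistent exactly when $\lambda_{\min}\to\infty$, and each identifiable linear function of the parameter obeys a law of the iterated logarithm with an exact constant. (iii) No estimator, recursive or not, improves this condition or this constant on a parameter set of positive measure.

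## I. Introduction

A sensor of limited range reports the output of a system exactly inside some interval. Outside that interval it reports only that the output was too low or too high. Censored regression in econometrics [2], binary sensors in control [3] and sentencing within statutory limits [1] all have this form. Under feedback, the regressors depend on earlier observations, and some directions of the parameter may be excited very weakly.

For this setting, Zhang and Guo [1] introduced a two-step quasi-Newton algorithm and proved that

$$\|\hat\theta_n-\theta\|^2=O\!\left(\frac{\log\lambda_{\max}(n)}{\lambda_{\min}(n)}\right)\quad\text{a.s.}\tag{1}$$

This matches the bound of Lai and Wei [4] for linear least squares (LS). They also obtained the rate $O(\log\log n/n)$ when $\lambda_{\min}(n)$ grows linearly. Two lines of earlier work bear on whether (1) can be improved.

The first seeks guarantees for every parameter. Bounds of type (1) are known for binary observations [5], for an efficient algorithm under Gaussian noise [6], and for $L_1$ and distributed variants [7], [8]. Off-line quasi-likelihood estimators are consistent when $\log\lambda_{\max}=o(\lambda_{\min})$ [10]. The recent projection-free algorithm of [9] assumes persistent excitation. One-pass confidence sets for generalized linear models [11], [12] also contain the logarithm of the sample size. For linear models with light-tailed noise, Whitehouse, Wu and Ramdas [13] replaced this logarithm by that of the condition number plus an iterated logarithm.

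The second line gives up a null set of parameters. In a linear Gaussian model, LS is a posterior mean. Sternby [14] and Kumar [15] used this fact to prove convergence for almost every parameter, with consistency as soon as $\lambda_{\min}\to\infty$. The exceptional set was studied in [16], and Hu [17], [18] treated Bayes estimates in non-Gaussian and nonlinear models. These arguments concern the posterior mean, which is no longer given by a Kalman recursion once the output saturates.

To our knowledge, three questions have therefore remained open for saturated observations under general feedback. a) Can the order in (1) be lowered? b) Can a recursion of fixed dimension be consistent when $\lambda_{\min}$ diverges arbitrarily slowly? c) What is the best almost sure rate, including its constant? Our contributions are as follows.

- We give a recursion whose error equals that of a linear weighted LS estimate, up to a remainder that is bounded in the information norm without any excitation. This improves (1) for every parameter under the assumptions of [1] (Theorem 1).
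- For smooth noise, every causal feedback law and almost every parameter, we prove an exact law of the iterated logarithm (Theorem 2). It needs no relation between $\lambda_{\min}$ and $\lambda_{\max}$ and no deterministic normalization of the information matrix.
- We prove the matching lower bound for all estimators (Theorem 3).

In the linear Gaussian case, the rate in Theorem 2 can be read off from Brownian motion, because the posterior mean has conditionally Gaussian increments. The contribution here is the nonlinear case, where the recursive estimate is not a posterior mean and its increments are not Gaussian.

Section II describes the model and the algorithm. Sections III and IV contain the results and their proofs. Section V gives examples, and Section VI concludes.

## II. Problem Formulation

We observe

$$y_{k+1}=S_k(\phi_k^\top\theta+e_{k+1}),\qquad S_k(x)=\begin{cases}L_k,&x<l_k,\\ x,&l_k\le x\le u_k,\\ U_k,&x>u_k,\end{cases}\tag{2}$$

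for $k\ge0$. Here $\theta\in\mathbb R^m$ is unknown, $\phi_k$ is the regressor and $e_{k+1}$ is the noise.

### A. Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_Q^2=x^\top Qx$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ for a filtration $\{\mathcal F_k\}$. Put

$$x_k=\phi_k^\top\theta,\qquad \Sigma_n=I+\sum_{k<n}\phi_k\phi_k^\top,$$

and let $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$ be the extreme eigenvalues of $\Sigma_n$. Fix $c\ge1$ and $\eta>0$. The letter $C$ denotes positive constants that depend only on $m,c,\eta$ and may change from line to line.

**Assumption 1.** The regressor $\phi_k$ is $\mathcal F_k$-measurable and $\|\phi_k\|\le c$. The parameter lies in a known convex compact set $D\subset\{\|z\|\le c\}$ with non-empty interior.

**Assumption 2.** The thresholds are known, are $\mathcal F_k$-measurable, and satisfy $l_k-c\le L_k\le l_k\le u_k\le U_k\le u_k+c$. The values $l_k=-\infty$ and $u_k=\infty$ are allowed.

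Let $M_k=\max_{z\in D}|\phi_k^\top z|$.

**Assumption 3.** The noise is a martingale difference sequence with $\mathbb E_k|e_{k+1}|^{2+\eta}\le c$. The function $G_k(x)=\mathbb E_kS_k(x+e_{k+1})$ is known and differentiable. On $[-M_k,M_k]$, its derivative lies in $[1/c,c]$ and is $c$-Lipschitz.

**Remark 1.** The assumptions of [1] imply these with an almost surely finite random $c$. Theorem 1 covers that case as well. Indeed, the algorithm does not use $c$, and a step with $\phi_k=0$ changes nothing. For each integer $c$, we may replace $\phi_k$ by $0$ from the first time one of the above $\mathcal F_k$-measurable bounds fails, and then let $c\to\infty$.

Two further assumptions are needed for Theorems 2 and 3.

**Assumption 4.** The noise $e_{k+1}$ is independent of $\mathcal F_k$ and has a known positive density $f_k$ with distribution function $F_k$. The second and third derivatives of $\log f_k$, $\log F_k$ and $\log(1-F_k)$ are bounded in absolute value by $c$.

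**Assumption 5.** The regressor and thresholds at time $k$ are measurable functions of $(\xi,y_1,\dots,y_k)$, with values obeying Assumptions 1–3. Here $\xi$ is a random element independent of the noise. Neither these functions nor the law of $\xi$ depend on $\theta$.

**Remark 2.** Gaussian, logistic and Student noise satisfy Assumption 4 (Appendix I). Assumption 5 says that the controller learns about $\theta$ only through the observations. It allows external inputs, past observations and arbitrary randomized adaptive controllers. The algorithm need not know the feedback law.

### B. Algorithm

The second step of the algorithm uses a residual $\psi_k(y,x)$ and a gain $J_k(x)$. We consider two versions.

- The *moment version* uses $\psi_k(y,x)=y-G_k(x)$ and $J_k=G_k'$.
- The *likelihood version*, available under Assumption 4, uses $\psi_k=\partial_x\log p_k$ and the Fisher information $J_k(x)=\int\psi_k(y,x)^2p_k(y,x)$.

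Here

$$p_k(y,x)=\begin{cases}F_k(l_k-x),&y=L_k,\\ f_k(y-x),&l_k<y<u_k,\\ 1-F_k(u_k-x),&y=U_k.\end{cases}\tag{3}$$

Integrals in $y$ use Lebesgue measure on $(l_k,u_k)$ plus unit masses at those of $L_k,U_k$ that are finite. Let $\Pi_Q$ be the projection onto $D$ in the norm $\|\cdot\|_Q$, and let $\underline g_k=\min_{|x|\le M_k}G_k'(x)$.

**Algorithm 1.** Start from $\bar\theta_0\in D$, $\hat\theta_0=0$ and $\bar P_0=P_0=I$.

*Step 1.* With $\bar x_k=\phi_k^\top\bar\theta_k$ and $w_k=\phi_k^\top\bar P_k\phi_k$, set

$$\begin{aligned}\bar P_{k+1}^{-1}&=\bar P_k^{-1}+\underline g_kw_k\phi_k\phi_k^\top,\\ \bar\theta_{k+1}&=\Pi_{\bar P_{k+1}^{-1}}\big\{\bar\theta_k+w_k\bar P_{k+1}\phi_k[y_{k+1}-G_k(\bar x_k)]\big\}.\end{aligned}\tag{4}$$

*Step 2.* With $\beta_k=J_k(\bar x_k)$, set

$$\begin{aligned}P_{k+1}^{-1}&=P_k^{-1}+\beta_k\phi_k\phi_k^\top,\\ \hat\theta_{k+1}&=\hat\theta_k+P_{k+1}\phi_k\big[\psi_k(y_{k+1},\bar x_k)+\beta_k(\bar x_k-\phi_k^\top\hat\theta_k)\big].\end{aligned}\tag{5}$$

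The algorithm stores two vectors and two matrices. Each observation requires two rank-one updates and one projection.

**Remark 3.** The two-step design comes from [1], and evaluating the score at the preliminary estimate comes from [6]. Step 2 is a recursive form of the classical one-step estimator. Using weights to keep a Lyapunov function bounded is an idea from weighted LS [19], [20]. Giving high-leverage samples to a preliminary estimator resembles the warm-up in [12]. Our weight $w_k$ is the leverage itself. With this choice, the fourth powers of the preliminary prediction errors are summable whatever the regressors are.

Write $\psi_k'=\partial_x\psi_k$. Appendix I verifies the following facts for both versions. On $[-M_k,M_k]$, the functions $\psi_k'(y,\cdot)$ and $J_k$ are bounded by $C$ and $C$-Lipschitz, and $J_k\ge1/C$. Moreover,

$$\mathbb E_k\psi_k(y_{k+1},x_k)=0,\quad \mathbb E_k|\psi_k(y_{k+1},x_k)|^{2+\eta}\le C,\quad \mathbb E_k\psi_k'(y_{k+1},x_k)=-J_k(x_k).\tag{6}$$

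The bounds on $J_k$ give

$$C^{-1}\Sigma_n\preceq P_n^{-1}\preceq C\,\Sigma_n.\tag{7}$$

## III. Main Results

We first give a bound valid for every parameter, then the exact rate for almost every parameter, and finally its optimality. Throughout, $\tilde\theta_n=\hat\theta_n-\theta$.

### A. Error bound for every parameter

**Theorem 1.** Let Assumptions 1–3 hold and use the moment version, or let Assumptions 1–4 hold and use the likelihood version. Then, for every $\theta\in D$,

$$\tilde\theta_n^\top\Sigma_n\tilde\theta_n=O(\Psi_n)\quad\text{a.s.},\qquad \Psi_n=\log\frac{\lambda_{\max}(n)}{\lambda_{\min}(n)}+\log\log\big(e^e\lambda_{\min}(n)\big).\tag{8}$$

In particular, $\|\tilde\theta_n\|^2=O(\Psi_n/\lambda_{\min}(n))$ a.s.

**Remark 4.** We always have $\Psi_n=O(1+\log\lambda_{\max}(n))$. Thus (8) contains both (1) and the iterated logarithm rate of [1, Corollary 1]. It is of strictly smaller order than (1) whenever $\log\lambda_{\min}(n)\sim\log\lambda_{\max}(n)\to\infty$.

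### B. Exact rate for almost every parameter

Fix a non-zero matrix $A$ with $m$ columns, and put

$$t_n=\|AP_nA^\top\|.$$

The choice $A=I$ concerns the whole parameter, and a unit row vector concerns one direction. By (7), $t_n\to0$ if and only if $A\Sigma_n^{-1}A^\top\to0$.

**Theorem 2.** Let Assumptions 1–5 hold and use the likelihood version. For Lebesgue-almost every $\theta\in D$,

$$\limsup_{n\to\infty}\frac{\|A\tilde\theta_n\|^2}{2t_n\log\log(1/t_n)}=1\qquad\text{a.s. on }\{t_n\to0\}.\tag{9}$$

No other excitation is required. In particular, $\lambda_{\min}(n)$ may stay bounded.

**Corollary 1.** Under the same conditions, let $\mathcal I_n=\sum_{k<n}J_k(x_k)\phi_k\phi_k^\top$ be the conditional Fisher information. For almost every $\theta\in D$, the events $\{\hat\theta_n\to\theta\}$ and $\{\lambda_{\min}(n)\to\infty\}$ coincide almost surely. On them,

$$\limsup_{n\to\infty}\frac{\lambda_{\min}\{\mathcal I_n\}\,\|\tilde\theta_n\|^2}{2\log\log\lambda_{\min}(n)}=1\quad\text{a.s.}\tag{10}$$

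Thus $\log\lambda_{\max}(n)$ in (1) is replaced by $\log\log\lambda_{\min}(n)$, however slowly $\lambda_{\min}(n)$ grows.

### C. Optimality

**Theorem 3.** Under the conditions of Theorem 2, let each $\check\theta_n$ be any measurable function of $(\xi,y_1,\dots,y_n)$. For almost every $\theta\in D$, the following hold almost surely.

(i) On $\{t_n\to0\}$,

$$\limsup_{n\to\infty}\frac{\|A(\check\theta_n-\theta)\|^2}{2t_n\log\log(1/t_n)}\ge1.\tag{11}$$

(ii) On $\{t_n\not\to0\}$, the sequence $A\check\theta_n$ does not converge to $A\theta$.

**Remark 5.** The competing estimator may store all the data and know the feedback law. The exceptional null sets may depend on that law, on $A$ and, in Theorem 3, on the competitor. They cannot be omitted. For Theorem 3, consider a constant estimator. For Theorem 2, see Example 2.

## IV. Proofs of the Main Results

### A. Proof of Theorem 1

Let $s_k=\phi_k^\top\Sigma_k^{-1}\phi_k$ and $\delta_k=x_k-\bar x_k$. We begin with a trace argument of the kind used in [21] and [1]. For $0\prec Q\preceq I$ and $a\ge0$,

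$$\operatorname{tr}Q-\operatorname{tr}(Q^{-1}+a\phi_k\phi_k^\top)^{-1}=\frac{a\|Q\phi_k\|^2}{1+a\phi_k^\top Q\phi_k}\ge\frac{a(\phi_k^\top Q\phi_k)^2}{c^2(1+ac^2)}.$$

Apply this with $(Q,a)=(\Sigma_k^{-1},1)$ and with $(Q,a)=(\bar P_k,\underline g_kw_k)$, and sum over $k$. On every path,

$$\sum_ks_k^2\le C,\qquad\sum_kw_k^3\le C.\tag{12}$$

**Lemma 1.** Let $\bar V_k=\|\theta-\bar\theta_k\|^2_{\bar P_k^{-1}}$ and $\varsigma_K=\inf\{k:\bar V_k>K\}$, where $K\ge1$. Then

$$\mathbb P(\varsigma_K<\infty)\le C/K,\qquad\mathbb E\sum_{k<\varsigma_K}\delta_k^4\le CK.$$

In particular, $\sum_k\delta_k^4<\infty$ a.s.

*Proof.* Put $d_{k+1}=y_{k+1}-G_k(\bar x_k)$. Projection onto $D$ does not increase the distance to $\theta$, and $\phi_k^\top\bar P_{k+1}\phi_k\le w_k$. Hence

$$\bar V_{k+1}\le\bar V_k+\underline g_kw_k\delta_k^2-2w_k\delta_kd_{k+1}+w_k^3d_{k+1}^2.$$

We have $\delta_k\mathbb E_kd_{k+1}\ge\underline g_k\delta_k^2$ and $\mathbb E_kd_{k+1}^2\le C$. Therefore

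$$\mathbb E_k\bar V_{k+1}\le\bar V_k-c^{-1}w_k\delta_k^2+Cw_k^3.$$

If $C_1$ is the bound in (12), then

$$\bar V_n+c^{-1}\sum_{k<n}w_k\delta_k^2+C\Big(C_1-\sum_{k<n}w_k^3\Big)$$

is a non-negative supermartingale with initial value at most $C$. Ville's inequality gives the first claim, and taking expectations gives $\mathbb E\sum_kw_k\delta_k^2\le C$. By Cauchy–Schwarz, $\delta_k^2\le w_k\bar V_k$. Thus $\delta_k^4\le Kw_k\delta_k^2$ for $k<\varsigma_K$, which gives the second claim. ∎

Multiplying the update in (5) by $P_{k+1}^{-1}$ and summing yields

$$P_n^{-1}\tilde\theta_n=Z_n+R_n,\tag{13}$$

where

$$Z_n=-\theta+\sum_{k<n}\phi_k\psi_k(y_{k+1},x_k),\qquad R_n=\sum_{k<n}\phi_k\zeta_{k+1},$$

and $\zeta_{k+1}=\psi_k(y_{k+1},\bar x_k)-\psi_k(y_{k+1},x_k)-\beta_k\delta_k$.

**Lemma 2.** Let $\Gamma=\sup_n\|R_n\|_{\Sigma_n^{-1}}$. For every $\theta\in D$ and $K\ge1$, we have $\mathbb P(\Gamma>K)\le C/K$.

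*Proof.* Taylor's formula, (6) and the Lipschitz bounds give $|\zeta_{k+1}|\le C|\delta_k|$ and $|\mathbb E_k\zeta_{k+1}|\le C\delta_k^2$. Put $V_k=\|R_k\|^2_{\Sigma_k^{-1}}$. The Sherman–Morrison formula gives

$$V_{k+1}=V_k+\zeta_{k+1}^2-\frac{(\zeta_{k+1}-\phi_k^\top\Sigma_k^{-1}R_k)^2}{1+s_k}.$$

The conditional mean of the last numerator is at least the conditional variance of $\zeta_{k+1}$. Consequently,

$$\mathbb E_kV_{k+1}\le V_k+(\mathbb E_k\zeta_{k+1})^2+s_k\mathbb E_k\zeta_{k+1}^2\le V_k+C(\delta_k^4+s_k^2).$$

Stop at the earlier of $\varsigma_K$ and the first time $V_k>K^2$. By Lemma 1 and (12), $K^2\,\mathbb P(\Gamma>K,\ \varsigma_K=\infty)\le CK$. Adding $\mathbb P(\varsigma_K<\infty)\le C/K$ completes the proof. ∎

*Proof of Theorem 1.* Put $\nu_{k+1}=\psi_k(y_{k+1},x_k)$ and $Y_n=\sum_{k<n}\phi_k\nu_{k+1}$. By (7), (13) and Lemma 2, it suffices to prove

$$\|Y_n\|^2_{\Sigma_n^{-1}}=O(\Psi_n)\quad\text{a.s.}\tag{14}$$

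This is a bound of the type in [13]. We prove it here because only $2+\eta$ moments are available.

Choose $\gamma\in(\frac1{2+\eta},\frac12)$ and put $\kappa=\frac12-\gamma$. Lemma 6 in Appendix II gives (14) along those $n$ for which $\lambda_{\min}(n)<\lambda_{\max}(n)^{1-\kappa}$. It also does so along those $n$ for which $\lambda_{\max}(n)$ is below any fixed level. We may therefore assume that $\lambda_{\max}(n)$ is large and $\lambda_{\min}(n)\ge\lambda_{\max}(n)^{1-\kappa}$.

*Truncation.* Let $r_k=\operatorname{tr}\Sigma_{k+1}$. Since $\|\phi_k\|^2=r_k-r_{k-1}$ and $(2+\eta)\gamma>1$,

$$\sum_k\|\phi_k\|^{2+\eta}r_k^{-(2+\eta)\gamma}\le C.$$

Let $\nu'_{k+1}$ be $\nu_{k+1}1\{\|\phi_k\||\nu_{k+1}|\le r_k^\gamma\}$ minus its conditional mean, and let $Y_n'=\sum_{k<n}\phi_k\nu'_{k+1}$. By (6) and Borel–Cantelli, truncation occurs only finitely often. The conditional means contribute at most

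$$C\sum_{k<n}\|\phi_k\|^{2+\eta}r_k^{-(1+\eta)\gamma}\le Cr_{n-1}^\gamma.$$

Thus $\|Y_n-Y_n'\|^2_{\Sigma_n^{-1}}=O(\lambda_{\max}(n)^{2\gamma}/\lambda_{\min}(n))=O(1)$.

*Covering.* For integers $j\ge2$ and $0\le i\le\kappa j$, consider the times $n$ with

$$e^{j-1}\le\lambda_{\max}(n)<e^j,\qquad e^i\le\lambda_{\max}(n)/\lambda_{\min}(n)<e^{i+1}.$$

Put $a^2=mi+2\log j$. Take an $ae^{-j/2}$-net of the centered ball of radius $2ae^{1+(i-j)/2}$, with at most $Ce^{mi/2}$ points.

Let $h$ be in the net. While $\lambda_{\max}(k+1)<e^j$, we have $|h^\top\phi_k\nu'_{k+1}|\le Cae^{-\kappa j/2}\le1$ for large $j$. Let $C_0$ bound $\mathbb E_k\nu_{k+1}^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp(h^\top Y_n'-C_0\|h\|^2_{\Sigma_n})$ is a supermartingale over these steps, with initial value at most one.

Suppose that $\|Y_n'\|_{\Sigma_n^{-1}}>(9C_0+1)a$ at one of the times considered. The vector $h^*=2a\Sigma_n^{-1}Y_n'/\|Y_n'\|_{\Sigma_n^{-1}}$ lies in the ball. A nearest net point $h$ satisfies $\|h-h^*\|_{\Sigma_n}\le a$, so

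$$h^\top Y_n'-C_0\|h\|^2_{\Sigma_n}\ge a\|Y_n'\|_{\Sigma_n^{-1}}-9C_0a^2>a^2.$$

By Ville's inequality and a union bound, this has probability at most $Ce^{-mi/2}j^{-2}$. These bounds are summable over $i$ and $j$, and $a^2=O(\Psi_n)$. Borel–Cantelli gives (14). ∎

### B. Proof of Theorem 2

Following [14], [15], we randomize the parameter. This is a device of the proof only. Let $\mathbf P$ be the law of the closed loop when $\theta\sim N(0,I)$ is independent of $\xi$ and the noise. By Fubini's theorem, it suffices to prove our assertions $\mathbf P$-a.s. on $\{\theta\in D\}$.

Let $\mathcal Y_n=\sigma(\xi,y_1,\dots,y_n)$. All stopping times below refer to this filtration. By Assumption 5 and Bayes' formula, the conditional density of $\theta$ given $\mathcal Y_n$ is

$$\pi_n(z)\ \propto\ e^{-\|z\|^2/2}\prod_{k<n}p_k(y_{k+1},\phi_k^\top z).$$

It is positive, and $\nabla\log\pi_n(\theta)=Z_n$. Define $\mathcal E_n(h)$ by

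$$\log\frac{\pi_n(\theta+h)}{\pi_n(\theta)}=h^\top P_n^{-1}\tilde\theta_n-\tfrac12\|h\|^2_{P_n^{-1}}+\mathcal E_n(h).\tag{15}$$

This error would vanish if $\pi_n$ were the density of $N(\hat\theta_n,P_n)$.

**Lemma 3.** For each $\epsilon>0$ there is a non-random $r_\epsilon\in(0,1]$ such that, for every $\theta\in D$,

$$\Gamma_\epsilon:=\sup_n\sup_{\|h\|\le r_\epsilon}\big\{|\mathcal E_n(h)|-\epsilon\|h\|^2_{P_n^{-1}}\big\}<\infty\quad\text{a.s.}$$

*Proof.* The variables $\chi_{k+1}=\psi_k'(y_{k+1},x_k)+J_k(x_k)$ are bounded martingale differences. By (13), Assumption 4 and Taylor's formula,

$$\mathcal E_n(h)=-h^\top R_n+\frac12\sum_{k<n}\big[\beta_k-J_k(x_k)+\chi_{k+1}\big](\phi_k^\top h)^2+O\big(\|h\|\,\|h\|^2_{\Sigma_n}\big),$$

with a non-random implied constant. By (7), it suffices to bound each part by $\epsilon\|h\|^2_{\Sigma_n}$ plus a finite random constant, for arbitrary $\epsilon>0$.

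The last part is handled by the choice of $r_\epsilon$. The first satisfies $|h^\top R_n|\le\epsilon\|h\|^2_{\Sigma_n}+\Gamma^2/\epsilon$. Lemma 1 gives $\beta_k-J_k(x_k)\to0$, which handles the next part, because finitely many terms can be absorbed into the constant.

For the martingale part, fix $n_0$ and put

$$N_n=\Big\|\Sigma_n^{-1/2}\Big(\sum_{n_0\le k<n}\chi_{k+1}\phi_k\phi_k^\top\Big)\Sigma_n^{-1/2}\Big\|_F^2,$$

where $\|\cdot\|_F$ is the Frobenius norm. The matrix $\Sigma_{k+1}$ is $\mathcal F_k$-measurable and $\|\Sigma_{k+1}^{-1/2}\Sigma_k^{1/2}\|\le1$. Hence $\mathbb E_kN_{k+1}\le N_k+Cs_k^2$, and optional stopping gives

$$\mathbb P\Big(\sup_{n\ge n_0}N_n>\epsilon^2\Big)\le C\epsilon^{-2}\,\mathbb E\sum_{k\ge n_0}s_k^2.$$

By (12), the right side tends to zero as $n_0\to\infty$. So almost surely some $n_0$ satisfies $\sup_{n\ge n_0}N_n\le\epsilon^2$. The terms with $k<n_0$ are absorbed into the constant. ∎

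The next lemma is what removes $\log\lambda_{\max}$. It permits a shift that depends on the data, so no covering argument is needed. The same translation of a posterior underlies Bayesian lower bounds such as [22].

**Lemma 4.** Let $\tau$ be a stopping time, and let $h$ and $v$ be $\mathcal Y_\tau$-measurable vectors. Let $g\ge0$ be a measurable function of the parameter and of the data up to time $\tau$. On $\{\tau<\infty\}$, for every $a\ge0$,

$$\mathbf E\Big[g(\theta+h)\frac{\pi_\tau(\theta+h)}{\pi_\tau(\theta)}\,\Big|\,\mathcal Y_\tau\Big]=\mathbf E[g(\theta)\mid\mathcal Y_\tau],\tag{16}$$

$$\mathbf E\big[e^{h^\top Z_\tau}\mid\mathcal Y_\tau\big]\le\exp\big(C\|h\|^2_{P_\tau^{-1}}\big),\tag{17}$$

$$\mathbf P\big(|v^\top\tilde\theta_\tau|>(a+C\Gamma)\|v\|_{P_\tau}\mid\mathcal Y_\tau\big)\le2e^{-a^2/C}.\tag{18}$$

*Proof.* The left side of (16) equals $\int g(z+h)\pi_\tau(z+h)\,dz$, and Lebesgue measure is translation invariant. Assumption 4 gives

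$$\log\frac{\pi_\tau(\theta+h)}{\pi_\tau(\theta)}\ge h^\top Z_\tau-\frac c2\|h\|^2_{\Sigma_\tau}.$$

Thus (17) follows from (16) with $g=1$ and (7). The algebraic identity (13) holds for all $\theta\in\mathbb R^m$ and gives

$$|v^\top\tilde\theta_\tau|\le|v^\top P_\tau Z_\tau|+C\Gamma\|v\|_{P_\tau}.$$

Applying (17) to multiples of $P_\tau v$ and using Chernoff's bound proves (18). ∎

We will use shifts proportional to $P_nv$, whereas Lemma 3 requires shifts of small Euclidean norm. The following deterministic lemma shows that this requirement rarely fails.

**Lemma 5.** For $\rho>1$, let $\tau_j=\inf\{n:t_n\le\rho^{-j}\}$. With an empty supremum taken as zero,

$$\sum_{j\ge1}\rho^j\sup_{n\ge\tau_j}\|P_nA^\top\|^2\le\frac m{(1-\rho^{-1/2})^2}.$$

*Proof.* Let $B_j=P_{\tau_j}$ if $\tau_j<\infty$, and $B_j=0$ otherwise. Put $d_j=\operatorname{tr}(B_j-B_{j+1})$. Then $d_j\ge0$ and $\sum_jd_j\le m$.

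Every $\Delta\succeq0$ satisfies $\|\Delta A^\top\|^2\le\operatorname{tr}(\Delta)\,\|A\Delta A^\top\|$. In particular, $B_jA^\top\to0$. For $\tau_j\le n<\tau_{j+1}$, apply this inequality to $P_n-B_{j+1}$ and to each $B_i-B_{i+1}$ with $i>j$. Summing gives

$$\|P_nA^\top\|\le\sum_{i\ge j}\sqrt{d_i}\,\rho^{-i/2}.$$

The right side is non-increasing in $j$, so the bound holds for all $n\ge\tau_j$. Multiply by $\rho^{j/2}$ and apply Young's convolution inequality. ∎

Fix $\epsilon\in(0,\frac14)$, $K\ge1$ and $\alpha\in(0,1)$. Define

$$\Omega_K=\{\operatorname{dist}(\theta,\mathbb R^m\setminus D)\ge1/K,\ \Gamma\le K,\ \Gamma_\epsilon\le K\},$$

$$\mu_n=\mathbf P(\Omega_K\mid\mathcal Y_n),\qquad\Omega_{K,\alpha}=\Omega_K\cap\{\inf_n\mu_n\ge\alpha\}.$$

The boundary of $D$ has measure zero. By Lemmas 2 and 3, $\Omega_K$ therefore increases to $\{\theta\in D\}$ up to a null set. Stopping when $\mu_n$ first falls below $\alpha$ shows that $\mathbf P(\Omega_K\setminus\Omega_{K,\alpha})\le\alpha$. It is thus enough to work on $\Omega_{K,\alpha}$, and then to let $\alpha\to0$, $K\to\infty$ and $\epsilon\to0$, in this order.

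*Proof of Theorem 2.* The inequality "$\ge$" in (9) is a case of Theorem 3(i), which is proved in the next subsection. We prove "$\le$", first for a row vector $A=v^\top$.

Use the times $\tau_j$ of Lemma 5 with $\rho=1+\epsilon$, and put

$$q_j=\rho^{-j},\qquad a_j=\sqrt{2\log j}\qquad(j\ge2).$$

Call $[\tau_j,\tau_{j+1})$ the $j$-th block. On it, $q_j/\rho<t_n\le q_j$. Let $\sigma_j$ be the first time in this block at which $\|P_nv\|^2>q_j/a_j^4$, with $\sigma_j=\infty$ if there is none. By Lemma 5,

$$\sum_ja_j^{-4}\,\mathbf P(\sigma_j<\infty)<\infty.\tag{19}$$

In the next three steps, $j$ exceeds a sufficiently large non-random index.

*Step (a): the start of a block.* Take $h=\pm a_jq_j^{-1/2}P_{\tau_j}v$. On $\{\tau_j<\tau_{j+1}\wedge\sigma_j\}$ we have $\|h\|\le1/a_j\le r_\epsilon$. If $\Omega_K$ also occurs, then (15) gives

$$\log\frac{\pi_{\tau_j}(\theta+h)}{\pi_{\tau_j}(\theta)}\ge\pm a_jq_j^{-1/2}v^\top\tilde\theta_{\tau_j}-(\tfrac12+\epsilon)a_j^2-K.$$

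By (16) with $g=1$ and Markov's inequality,

$$\mathbf P\Big(\Omega_K,\ \tau_j<\tau_{j+1}\wedge\sigma_j,\ |v^\top\tilde\theta_{\tau_j}|>(1+2\epsilon)a_j\sqrt{q_j}\Big)\le2e^Kj^{-1-2\epsilon}.\tag{20}$$

*Step (b): oscillation before $\sigma_j$.* Write $T=\tau_j$. Let $\tau$ be the first $n\in[T,\tau_{j+1}\wedge\sigma_j)$ such that

$$|v^\top(\hat\theta_n-\hat\theta_T)|>5a_j\sqrt{\epsilon q_j},$$

with $\tau=\infty$ if there is none. For $b=\pm a_j/\sqrt{\epsilon q_j}$, put $h=bP_Tv$, $h'=bP_\tau v$ and

$$W=1\{\tau<\infty\}\,\frac{\pi_\tau(\theta+h')}{\pi_\tau(\theta)}\cdot\frac{\pi_T(\theta+h'-h)}{\pi_T(\theta+h')}.$$

Apply (16) at time $\tau$ with shift $h'$ and $g(z)=\pi_T(z-h)/\pi_T(z)$. Then use $\{\tau<\infty\}\subset\{T<\infty\}$, and apply (16) at time $T$ with shift $-h$ and $g=1$. This gives $\mathbf EW\le1$.

On $\{\tau<\infty\}$, three applications of (15) give

$$\log W=b\,v^\top(\hat\theta_\tau-\hat\theta_T)-\tfrac12b^2(t_T-t_\tau)+\mathcal E_\tau(h')+\mathcal E_T(h'-h)-\mathcal E_T(h').$$

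The shifts $h'$ and $h'-h$ have Euclidean norm at most $2/(a_j\sqrt\epsilon)\le r_\epsilon$. Also,

$$\|h'\|^2_{P_T^{-1}}\le\|h'\|^2_{P_\tau^{-1}}=b^2t_\tau,\qquad\|h'-h\|^2_{P_T^{-1}}\le b^2(t_T-t_\tau).$$

On $\Omega_K$, the three errors therefore total at most $3\epsilon b^2q_j+3K=3a_j^2+3K$ in absolute value. Since $t_T-t_\tau\le\epsilon q_j$, one of the two signs of $b$ gives

$$\log W\ge5a_j^2-\tfrac12a_j^2-3a_j^2-3K\ge a_j^2-3K.$$

Markov's inequality yields

$$\mathbf P(\Omega_K,\ \tau<\infty)\le2e^{3K}j^{-2}.\tag{21}$$

*Step (c): from $\sigma_j$ onward.* We adapt the proof of Lévy's maximal inequality. Put $d=\epsilon a_j\sqrt{q_j}$. By (18), for every stopping time $\sigma\ge\tau_j$,

$$\mathbf P(\Omega_K,\ |v^\top\tilde\theta_\sigma|>d\mid\mathcal Y_\sigma)\le a_j^{-4}\le\alpha/2\qquad\text{on }\{\sigma<\infty\}.\tag{22}$$

Let $\sigma'$ be the first $n\ge\sigma_j$ such that $\mu_n\ge\alpha$ and $|v^\top(\hat\theta_n-\hat\theta_{\sigma_j})|>2d$. On $\{\sigma'<\infty\}$, the event $\Omega_K\cap\{|v^\top\tilde\theta_{\sigma'}|\le d\}$ has conditional probability at least $\alpha/2$ given $\mathcal Y_{\sigma'}$. It implies $|v^\top\tilde\theta_{\sigma_j}|>d$. Using (22) again at $\sigma_j$, we obtain

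$$\frac\alpha2\,\mathbf P(\sigma'<\infty)\le\mathbf P\big(\Omega_K,\ \sigma_j<\infty,\ |v^\top\tilde\theta_{\sigma_j}|>d\big)\le a_j^{-4}\,\mathbf P(\sigma_j<\infty).$$

These probabilities are summable by (19). Hence, almost surely on $\Omega_{K,\alpha}$, we have $|v^\top\tilde\theta_n|\le3\epsilon a_j\sqrt{q_j}$ for all large $j$ and all $n\ge\sigma_j$.

*Conclusion.* Combine Step (c) with Borel–Cantelli applied to (20) and (21). Almost surely on $\Omega_{K,\alpha}$, throughout every sufficiently late block,

$$|v^\top\tilde\theta_n|\le(1+2\epsilon+5\sqrt\epsilon)\,a_j\sqrt{q_j}.$$

In that block, $2t_n\log\log(1/t_n)\ge(1+o(1))a_j^2q_j/\rho$. This proves "$\le$" for row vectors.

For general $A$, apply the result to the non-zero vectors $v=A^\top z$, with $z$ in a finite $\epsilon$-net of the unit sphere. We have $v^\top P_nv\le t_n$, and $t\log\log(1/t)$ is increasing near zero. Since $(1-\epsilon)\|A\tilde\theta_n\|\le\max_z|z^\top A\tilde\theta_n|$, letting $\epsilon\to0$ completes the proof. ∎

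### C. Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3(i).* Keep $\epsilon,K,\alpha$ and $a_i=\sqrt{2\log i}$ as above. Use the times $\tau_j$ of Lemma 5 with $\rho=e$, and put

$$j_i=\lceil i^{1+\epsilon}\rceil,\qquad T_i=\tau_{j_i},\qquad b_i=(1-2\epsilon)a_i.$$

Since $P_{n+1}\succeq P_n/C$, for large $i$ and whenever the times are finite,

$$e^{-j_i}/C\le t_{T_i}\le e^{-j_i},\qquad t_{T_{i+1}}\le i^{-6}t_{T_i}.\tag{23}$$

On $\{T_i<\infty\}$, choose a $\mathcal Y_{T_i}$-measurable unit eigenvector $z_i$ for the largest eigenvalue of $AP_{T_i}A^\top$. Put $v_i=A^\top z_i$, choosing the sign so that $v_i^\top(\hat\theta_{T_i}-\check\theta_{T_i})\ge0$. Define

$$X_i(z)=v_i^\top(z-\hat\theta_{T_i})/\sqrt{t_{T_i}}.$$

Then $v_i^\top P_{T_i}v_i=t_{T_i}$ and

$$\|A(\check\theta_{T_i}-\theta)\|\ge X_i(\theta)\sqrt{t_{T_i}}.\tag{24}$$

Call $i$ *regular* if $T_i<\infty$ and $\|P_{T_i}A^\top\|^2\le t_{T_i}/a_i^4$. On $\{t_n\to0\}$, Lemma 5 and (23) show that $a_i^{-4}$ is summable over the other indices. Hence $\sum_{i\text{ regular}}1/i=\infty$ on this event.

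*A lower bound on a conditional probability.* By (18), there is a constant $K'$ such that

$$\mathbf P(\Omega_K,\ |X_i(\theta)|>K'\mid\mathcal Y_{T_i})\le\alpha/2.$$

Put $H_i=\{T_i<\infty,\ \theta\in D,\ X_i(\theta)\ge b_i-K'\}$ and $h=b_iP_{T_i}v_i/\sqrt{t_{T_i}}$. Then $X_i(\theta+h)=X_i(\theta)+b_i$ and $\|h\|_{P_{T_i}^{-1}}=b_i$. For large regular $i$, we also have $\|h\|\le1/a_i<\min(r_\epsilon,1/K)$.

Apply (16) with $g(z)=1\{z\in D,\ X_i(z)\ge b_i-K'\}$. Restrict its left side to $\Omega_K\cap\{|X_i(\theta)|\le K'\}$, where $g(\theta+h)=1$, and use (15). For large regular $i$, on $\{\mu_{T_i}\ge\alpha\}$,

$$\mathbf P(H_i\mid\mathcal Y_{T_i})\ge\frac\alpha2\exp\big\{-K'b_i-(\tfrac12+\epsilon)b_i^2-K\big\}\ge\frac1i.\tag{25}$$

The last inequality holds because $(\frac12+\epsilon)b_i^2\le(1-2\epsilon)\log i$.

*Passing to observable events.* Let

$$O_i=\{\theta\in D,\ T_{i+1}<\infty,\ |v_i^\top\tilde\theta_{T_{i+1}}|>\sqrt{t_{T_i}}\}.$$

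By (23), this event requires $|v_i^\top\tilde\theta_{T_{i+1}}|>i^3\|v_i\|_{P_{T_{i+1}}}$. Lemma 2 at level $i^2$ and (18) give $\mathbf P(O_i)=O(i^{-2})$. Almost surely, therefore, only finitely many $O_i$ occur and $\sum_i\mathbf P(O_i\mid\mathcal Y_{T_i})<\infty$.

Let $H_i'$ be the event that $T_i<\infty$ and that either $T_{i+1}=\infty$ or $X_i(\hat\theta_{T_{i+1}})\ge b_i-K'-1$. Then $H_i'\in\mathcal Y_{T_{i+1}}$ and $H_i\subset H_i'\cup O_i$. By (25),

$$\sum_i\mathbf P(H_i'\mid\mathcal Y_{T_i})=\infty\qquad\text{a.s. on }\Omega_{K,\alpha}\cap\{t_n\to0\}.$$

By the conditional Borel–Cantelli lemma, infinitely many $H_i'$ occur on this event. All $T_i$ are finite there, so $X_i(\theta)\ge b_i-K'-2$ infinitely often.

Finally, (23) gives $2\log\log(1/t_{T_i})\sim(1+\epsilon)a_i^2$. By (24), the limit superior in (11) is at least $(1-2\epsilon)^2/(1+\epsilon)$. Letting $\alpha\to0$, $K\to\infty$ and $\epsilon\to0$ proves (i). ∎

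*Proof of Theorem 3(ii).* Choose a $\mathcal Y_n$-measurable unit vector $z_n$ such that $v=A^\top z_n$ satisfies $v^\top P_nv=t_n$. Put

$$X(z)=v^\top(z-\check\theta_n)/\sqrt{t_n},\qquad h=P_nv/\sqrt{t_n}.$$

Let $g$ be $X$ clipped to $[-\epsilon,\epsilon]$. Then $h^\top\nabla g=1\{|X|<\epsilon\}$ almost everywhere. Integration by parts against $\pi_n$, followed by (17), gives

$$\mathbf P(|X(\theta)|<\epsilon\mid\mathcal Y_n)=-\mathbf E[g(\theta)\,h^\top Z_n\mid\mathcal Y_n]\le C\epsilon.$$

Thus $\mathbf P(\|A(\check\theta_n-\theta)\|<\epsilon\sqrt{t_n})\le C\epsilon$ for every $n$. By Fatou's lemma,

$$\mathbf P\big(A\check\theta_n\to A\theta,\ \lim_nt_n>0\big)\le C\epsilon.$$

Since $t_n$ is non-increasing and $\epsilon$ is arbitrary, (ii) follows. ∎

*Proof of Corollary 1.* Take $A=I$, so that $1/t_n=\lambda_{\min}\{P_n^{-1}\}$. The equality of the two events follows from (7), Theorem 2 and Theorem 3(ii).

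Lemma 1 gives $\beta_k/J_k(x_k)\to1$. Hence, for each $\epsilon>0$, there is a finite random $K$ such that

$$(1-\epsilon)\mathcal I_n-KI\preceq P_n^{-1}\preceq(1+\epsilon)\mathcal I_n+KI\qquad\text{for all }n.$$

On $\{\lambda_{\min}(n)\to\infty\}$, this gives $t_n\lambda_{\min}\{\mathcal I_n\}\to1$, while (7) gives $\log\log(1/t_n)\sim\log\log\lambda_{\min}(n)$. Now (10) follows from (9). ∎

## V. Examples

The following analytic examples show the gain over (1) and the role of the restrictions in Theorem 2.

**Example 1 (logarithmic excitation).** Consider the binary sensor

$$y_{k+1}=1\{\theta^{(1)}+\theta^{(2)}z_k+e_{k+1}>0\}$$

with standard Gaussian noise. Let $z_k=\pm(k+1)^{-1/2}$, where the sign is any function of past observations. Then $\lambda_{\max}(n)\sim n$ and $\lambda_{\min}(n)\sim\log n$, so (1) does not give consistency.

Let $\Phi$ be the standard normal distribution function. By Lemma 1,

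$$\beta_k\to J=\frac{\Phi'(\theta^{(1)})^2}{\Phi(\theta^{(1)})\Phi(-\theta^{(1)})}.$$

The diagonal entries of $P_n^{-1}$ are asymptotic to $Jn$ and $J\log n$, and its off-diagonal entry is $O(\sqrt n)$. For almost every $\theta\in D$, Theorem 2 gives

$$\limsup_{n\to\infty}\frac{n\,|\tilde\theta_n^{(1)}|^2}{\log\log n}=\limsup_{n\to\infty}\frac{\log n\;|\tilde\theta_n^{(2)}|^2}{\log\log\log n}=\frac2J\quad\text{a.s.}$$

**Example 2 (the exceptional set can be non-empty).** Without saturation and with standard Gaussian noise, Step 2 is ordinary recursive LS. Lai and Wei [4, Example 1] use regressors $(1,z_k)^\top$, where each new input is the average of the past inputs plus a non-zero multiple of the average past noise. The inputs converge and $\lambda_{\min}(n)\to\infty$, but the LS slope converges to a wrong value.

Compute the past noise in this rule from a fixed nominal parameter $\theta^0$, and clip the inputs at a large constant. The resulting law satisfies Assumption 5. At $\theta=\theta^0$, clipping never occurs with positive probability, and (9) fails on that event.

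**Example 3 (the moment version is not enough).** Take no saturation, independent noise uniform on $\{-1,1\}$, and $D=[-\frac12,\frac12]^2$. Two observations along the coordinate axes reveal $\theta$ exactly. A controller can then run the rule of Example 2 with $\theta^0=\theta$. The moment version, which is again LS, is then inconsistent with positive probability at every $\theta\in D$, although $\lambda_{\min}(n)\to\infty$ on the event of failure.

## VI. Conclusion

A leverage-weighted preliminary recursion reduces identification under saturation to a linear problem with a bounded remainder. For every parameter, this sharpens the bound of Zhang and Guo under their assumptions. For smooth noise and almost every parameter, the algorithm is consistent under a necessary and sufficient excitation condition and attains the best possible iterated logarithm constant. The exact law requires a known noise density and bounded regressors. It remains open to determine the Hausdorff dimension of its exceptional set and to describe the feedback laws for which that set is empty.

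## Appendix I

*Properties of the moment version.* Assumption 2 gives $|S_k(x+e)-S_k(x)|\le|e|+2c$. Hence $S_k(x+e_{k+1})$ has a centered conditional moment of order $2+\eta$ bounded by $C$, uniformly in $x$. The other properties follow from $\psi_k'=-G_k'$ and Assumption 3.

*Properties of the likelihood version.* Since $G_k'>0$, we have $L_k<U_k$, so (3) is well defined. Assumption 4 bounds the first two $x$-derivatives of $\psi_k$ by $c$. Therefore

$$\big|\log p_k(y,x+t)-\log p_k(y,x)-t\psi_k(y,x)\big|\le ct^2/2.$$

Integration gives $\int e^{t\psi_k}p_k\le e^{ct^2/2}$ for all $t$. Thus $\psi_k$ is centered and sub-Gaussian, which justifies differentiation under the integral. We obtain

$$J_k=-\int\psi_k'p_k,\qquad |J_k'|\le c+c\int|\psi_k|p_k\le C,\qquad G_k'=\int(y-G_k)\psi_kp_k.$$

By Cauchy–Schwarz, the last identity gives $J_k\ge(G_k')^2/C\ge1/C$ on $[-M_k,M_k]$.

*Noise laws satisfying Assumption 4.* For logistic and Student noise, the ratios $f^{(i)}/f$ for $i\le3$, $f/F$ and $f/(1-F)$ are bounded, which suffices. Assumption 3 requires more than two degrees of freedom in the Student case.

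For Gaussian noise, $\log f$ is quadratic. The second and third derivatives of $\log\Phi(x)+x^2/2$ are the corresponding central moments of $N(x,1)$ conditioned to be positive. For $x\le0$, this law is stochastically dominated by that of $|N(0,1)|$. For $x\ge0$, its density is at most twice that of $N(x,1)$. The moments are therefore bounded, and symmetry handles $\log(1-\Phi)$.

## Appendix II

**Lemma 6** ([4, Lemma 1]). Let $\{\phi_k\}$ be adapted, and let $\{\nu_k\}$ be martingale differences with $\sup_k\mathbb E_k|\nu_{k+1}|^{2+\eta}<\infty$ a.s. Then

$$\Big\|\sum_{k<n}\phi_k\nu_{k+1}\Big\|^2_{\Sigma_n^{-1}}=O\big(1+\log\lambda_{\max}(n)\big)\quad\text{a.s.}$$

The identity term in $\Sigma_n$ corresponds to $m$ initial coordinate regressors with zero noise.

**Lemma 7** (see [23]).

(a) *Ville's inequality.* A non-negative supermartingale $\{X_n\}$ satisfies $\mathbb P(\sup_nX_n\ge a)\le\mathbb EX_0/a$ for every $a>0$.

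(b) *Conditional Borel–Cantelli lemma.* Let $\{\mathcal G_i\}$ be a filtration and let $H_i\in\mathcal G_{i+1}$. Almost surely, infinitely many $H_i$ occur if and only if $\sum_i\mathbb P(H_i\mid\mathcal G_i)=\infty$.
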